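# Over-the-Air Second-Order Federated Learning at the Conjugate-Gradient Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training time of over-the-air federated learning is governed by the number of vector sums that the server requests. For non-quadratic losses, the standard bounds on this number depend either on the dimension or on the single worst direction of the Hessian. We show that each bad direction costs only polylogarithmically many sums. Suppose that the Hessian of the global loss differs from that of a reference loss, which may be zero, by at most an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For regularization weight $\gamma$, we give a corrected local Newton method that reaches any accuracy, at any fixed signal-to-noise ratio, in
$$\widetilde O\Big(1+\min_{j\ge0}\big\{j+\sqrt{\lambda_{j+1}/\gamma}\big\}\Big)$$
rounds. This extends the outlier bound of conjugate gradients from quadratics to smooth convex losses, globally and without a Lipschitz Hessian. For logistic regression with bounded features and arbitrarily heterogeneous data, $O(\kappa^{1/3}\log(\kappa/\epsilon))$ sums of values and gradients suffice, where $\kappa=1/\gamma$. Accelerated gradient descent has exponent $1/2$. For every spectrum, our bound is optimal up to logarithmic factors among methods that aggregate values, gradients and Hessian-vector products.

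## I. Introduction

In federated learning (FL), a server and many devices minimize an average of local losses without pooling their data. A wireless multiple-access channel can add the devices' vectors in the air [2], [3]. The main remaining cost is the number of sums that the learning algorithm needs.

Yang et al. [1] proposed to lower this number with curvature information, by averaging local Newton steps over the air. Their analysis requires every local Hessian to approximate the global one in every direction, and it leaves an error term even on a noiseless channel. This raises a basic question. How much of the benefit of second-order optimization survives when the approximation fails in some directions, and nobody knows which?

Standard methods that converge to the exact minimizer pay for the worst direction. If the local and global Hessians differ by at most $\lambda_1$ in norm, accelerated variants of DANE [4] need $\widetilde O(\sqrt{\lambda_1/\gamma})$ rounds [5]. This is optimal in terms of $\lambda_1$ for a broad class of algorithms [6]. Without local curvature information, $\lambda_1$ is the smoothness constant and the bound is Nesterov's [7]. Cutting-plane methods remove the polynomial dependence on $\lambda_1/\gamma$, but use $\widetilde O(d)$ gradients in dimension $d$ [8].

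For quadratics, conjugate gradients (CG) does much better. It spends one iteration on each of the $j$ largest eigenvalues and then converges at the rate set by $\lambda_{j+1}$, without being told the eigenvectors [9]. Several works obtain parts of this behavior for non-quadratic functions.

- Bubeck and Lee [10] combine gradient and cutting-plane methods to obtain the better of their guarantees.
- Gladin et al. [11] nest the two methods when a small block of variables is known in advance, so their costs multiply.
- Liu et al. [12] obtain the exponent $1/3$ for quadratics of bounded trace. Their non-quadratic bounds, like those of Jiang and Mokhtari [13], depend on a Lipschitz constant of the Hessian.
- Jin et al. [14] solve finite sums with $\widetilde O(\kappa^{1/3})$ full gradients, provided that the solver also receives $\widetilde O(\kappa^{1/3})$ individual samples.
- Bullins et al. [15] exploit a mismatch between two known norms to speed up nonsmooth optimization, and list the smooth case as open.

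To our knowledge, the additive CG bound has not been proved for general smooth convex functions. We prove it by making every iteration achieve one of three things. It corrects the Hessian model in some direction, lowers the loss, or cuts away a constant fraction of a Gaussian distribution of candidate minimizers.

The alternative between descent and progress of a second sequence comes from linear coupling [16]. Our acceptance test is of Monteiro–Svaiter type [17], as in [5]. Learning curvature from rejected steps appears in [13], and determinant potentials are classical in quasi-Newton analysis [18]. The new point is that one determinant controls both the number of corrections and the number of cuts, so the costs add and the dimension drops out.

### A. Contributions

1. We design a second-order FL algorithm that uses only sums over devices and needs no knowledge of the bad directions or their number.
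2. We prove that it attains the CG bound, up to logarithmic factors, for smooth convex losses (Theorem 1). The Hessian mismatch may have either sign and may vary with the model.
3. We implement it over a noisy fading channel with no error floor (Theorem 2).
4. We prove a lower bound for derivative queries that matches for every spectrum, up to logarithmic factors (Theorem 3).

### B. Organization and Notations

Section II gives the model and the algorithm, Section III the convergence results, and Section IV the lower bound. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_B^2=v^{\mathsf T}Bv$, and $\ln^+x=\ln\max\{x,1\}$. The positive part of a symmetric matrix $A$ is $A_+$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithmic factors.

## II. Federated Learning Model and Algorithm

### A. Federated Learning System

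As in [1], there are $m$ single-antenna devices and a server with $k\ge1$ antennas. Device $i$ holds a data set $\mathcal D_i$ with loss $f_i:\mathbb R^d\to\mathbb R$. With $n=\sum_i|\mathcal D_i|$, the objective is
$$F(w)=f(w)+\frac\gamma2\|w\|^2,\qquad f=\sum_{i=1}^m\frac{|\mathcal D_i|}{n}f_i .$$
Let $w^*$ be its minimizer, $F^*=F(w^*)$ and $\kappa=1/\gamma$.

The server knows a *reference loss* $f_0$, such as the loss on its own data. If it has no data, then $f_0=0$. We call $\phi=f-f_0$ the *mismatch*.

The inputs are a bound $\Delta_0\le\kappa$ on $F(0)-F^*$, an accuracy $0<\epsilon\le\min\{1,\Delta_0/2\}$, and a failure parameter $\delta\in(0,1/2)$.

### B. Federated Second-Order Optimization Algorithm

Set $\xi=\epsilon\delta/(100\kappa\sqrt d)$. Let $[x]$ be the rounding of $x$ to a grid, with $\|[x]-x\|\le\xi/(50\kappa^2)$. The algorithm uses two kinds of *aggregation*, each a sum of local quantities.

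- A *gradient aggregation* at $x$ returns $f([x])$ and $\nabla f([x])$, each with error at most $\xi/2$. The server adds $\frac\gamma2\|x\|^2$ to the first to get $\widetilde F(x)$. It subtracts $\nabla f_0([x])$ from the second to get $\widetilde\nabla\phi(x)$.
- A *Hessian aggregation* at $(x,w,v)$ returns the product of $v$ with the average of $\nabla^2f$ over the segment from $[x]$ to $[w]$, with error at most $\xi$. After subtracting the corresponding term for $f_0$, the server has $\bar Hv$ with error at most $\xi$, where
$$\bar H=\int_0^1\nabla^2\phi\big((1-t)[x]+t[w]\big)\,dt .$$

The errors may be arbitrary within these bounds.

**Algorithm 1.** The server keeps a model $\bar w$ with its value $\widetilde F(\bar w)$, a gap bound $\Delta$, an integer *level* $N$, and a correction matrix $B$. Initially $\bar w=0$, $\Delta=\Delta_0$, $N=1$ and $B=\gamma I$. The run is divided into phases. Each phase begins by setting
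$$\tau=\frac{\Delta}{16N},\qquad \nu^2=\frac{\Delta}{8\gamma N},\qquad \pi=\mathcal N(\bar w,\nu^2I),\qquad \mathcal P=\mathbb R^d .$$
The measure $\pi$ stays fixed during the phase. Each iteration performs Steps 1 and 2, followed by exactly one of Steps 3–5.

1. **Center Selection.** Choose $z$ such that every closed half-space $\mathcal H$ containing $z$ satisfies $\pi(\mathcal P\cap\mathcal H)\ge\pi(\mathcal P)/4$. Make a gradient aggregation at $x=(1-1/N)\bar w+z/N$.

2. **Corrected Newton Step.** Compute
$$w=\arg\min_u\Big\{f_0(u)+\frac\gamma2\|u\|^2+\langle\widetilde\nabla\phi(x),u\rangle+\frac12\|u-x\|_B^2\Big\}.\tag{1}$$
Make a gradient aggregation at $w$, and put
$$s=w-x,\qquad y=\widetilde\nabla\phi(w)-\widetilde\nabla\phi(x),\qquad g=y-Bs .$$

3. **Curvature Update.** If $\|y\|_{B^{-1}}^2>\|s\|_B^2+\tau$, enlarge $B$ by one of the two rules below. If this is the $N$-th enlargement at the current level, double $N$, reset $B=\gamma N^2I$, and begin a new phase with the same $\Delta$.

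4. **Model Update.** Otherwise, if $\widetilde F(w)\le\widetilde F(\bar w)-2\tau$, set $\bar w=w$.

5. **Cut.** Otherwise, replace $\mathcal P$ by $\mathcal P\cap\{u:\langle g,u-z\rangle\le0\}$. At its $37N$-th cut the phase is *complete*, and $\Delta$ is halved. The server then outputs $\bar w$ if $\Delta\le\epsilon$, and otherwise begins a new phase with the same $N$ and $B$.

For quadratic $f_0$ and exact aggregation, (1) is $w=x-(\nabla^2f_0+\gamma I+B)^{-1}\nabla F(x)$. This is a local Newton step with a learned correction.

The **secant rule** applies when $\phi$ is convex, in particular when $f_0=0$. It needs no further communication:
$$B\leftarrow B+yy^{\mathsf T}/\|y\|_{B^{-1}}^2 .$$

The **power rule** applies to any mismatch. Put $\beta=\delta/(3\sqrt{\kappa d})$ and $J=1+\lceil\log_{3/2}(1/\beta)\rceil$, and draw $q_0$ uniformly from the unit sphere. For $l=1,\dots,J$, obtain $\bar HB^{-1/2}q_{l-1}$ by a Hessian aggregation and multiply it by $B^{-1/2}$. Write the result as $\theta_lq_l$, with $\theta_l\ge0$ and $\|q_l\|=1$. For an index $l$ maximizing $\theta_l$, set
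$$B\leftarrow B+B^{1/2}\big(q_{l-1}q_{l-1}^{\mathsf T}+q_lq_l^{\mathsf T}\big)B^{1/2}.$$

### C. Communication Model

In one round the server broadcasts $d$ bits without error, and the devices share a block of $d$ uplink slots. In slot $j$ of round $t$ the server receives
$$r_t[j]=\sum_{i=1}^m h_{t,i}\,c_{t,i}[j]+e_t[j],\qquad |c_{t,i}[j]|^2\le P_0 .$$
The channels $h_{t,i}\sim\mathcal{CN}(0,I_k)$ and noises $e_t[j]\sim\mathcal{CN}(0,\sigma^2I_k)$ are independent. Each device knows its own channel, and $\mathrm{SNR}=P_0/\sigma^2$.

One receive antenna suffices, so let $h$ denote a device's gain to the first antenna. To add binary vectors $b_i\in\{0,1\}^d$, we use truncated channel inversion [3] over $4\ell$ rounds. Device $i$ sends $\sqrt{P_0\ln2}\,b_i/h$ in the first $\ell$ rounds in which $|h|^2\ge\ln2$, and is silent otherwise. The server adds the real parts of the $4\ell$ received blocks, divides by $\ell\sqrt{P_0\ln2}$, and rounds to integers. An aggregation applies this procedure to each binary digit of the quantized local answers.

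## III. Theoretical Convergence Analysis

### A. Preliminaries

**Assumption 1.** The functions $f_0,\dots,f_m$ are convex and twice continuously differentiable. For $i\ge1$ we have $\nabla^2f_i\preceq I$, $|f_i(0)|\le1$ and $\|\nabla f_i(0)\|\le1$. Also $0<\gamma\le1$.

**Assumption 2.** There is a matrix $0\preceq\Sigma\preceq I$ such that $-\Sigma\preceq\nabla^2\phi(w)\preceq\Sigma$ for all $w$.

The unit bounds only fix the scale, and they make $\Delta_0=\kappa$ a valid input. The algorithm is not given $\Sigma$, so the results hold for the best admissible choice. With $f_0=0$, Assumption 2 is a smoothness condition and requires no similarity between devices.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\lambda_{d+1}=0$. Define
$$\mathcal C=\min_{t\ge1}\Big\{t+\sum_{j=1}^d\ln^+\frac{\lambda_j}{\gamma t^2}\Big\}.\tag{2}$$

### B. Convergence Analysis

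We use two classical inequalities.

**Lemma 1** (Grünbaum's inequality; see [19]). *Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.*

**Lemma 2** (Šidák [20]). *For a centered Gaussian vector $(Z_1,\dots,Z_M)$ and positive numbers $a_t$,*
$$\mathbb P(|Z_t|\le a_t\text{ for all }t)\ge\prod_t\mathbb P(|Z_t|\le a_t).$$

By Lemma 1, the mean of $\pi$ conditioned on $\mathcal P$ is a valid choice in Step 1. The slack between $1/e$ and $1/4$ allows it to be approximated by log-concave sampling [19]. We count only communication below.

The next lemma controls rounding errors and the size of the iterates.

**Lemma 3.** *Throughout the run, $N\le3\sqrt\kappa$ and $\|x\|,\|w\|\le20\kappa^2$. There are at most $3\sqrt\kappa$ curvature updates. Every value $\widetilde F$ has error at most $\tau/2$, and every model update lowers $F(\bar w)$ by at least $\tau$.*

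The two main lemmas bound the work in a phase and the final level.

**Lemma 4.** *A phase that begins with $F(\bar w)-F^*\le\Delta$ has at most $16N$ model updates. If it is completed, it ends with $F(\bar w)-F^*\le\Delta/2$.*

**Lemma 5.** *If $\phi$ is convex and the secant rule is used, then $N\le288\,\mathcal C$ throughout the run. With the power rule, the same holds for any $\phi$ with probability at least $1-\delta$.*

These lemmas are proved in Appendices A–C. They yield our main results, proved in Appendix D.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 stops with $F(\bar w)-F^*\le\epsilon$.*

*(a) If $\phi$ is convex, then with the secant rule it makes*
$$O\big(\mathcal C\log(\Delta_0/\epsilon)\big)$$
*gradient aggregations and no Hessian aggregations.*

*(b) For any $\phi$, with the power rule and with probability at least $1-\delta$, it makes $O(\mathcal C\log(\Delta_0/\epsilon))$ gradient aggregations and $O(\mathcal C\log(\kappa d/\delta))$ Hessian aggregations.*

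**Theorem 2.** *Let $\Lambda=\ln\frac{2md\kappa}{\epsilon\delta}$. Under the same assumptions, over the channel of Section II-C, with probability at least $1-2\delta$ the server obtains $F(\bar w)-F^*\le\epsilon$ within*
$$O\big((1+1/\mathrm{SNR})\,\mathcal C\Lambda^3\big)\quad\text{rounds}.$$

We note three consequences.

**1) Bad directions have an additive cost.** Taking $t=\max\{1,\sqrt{\lambda_{j+1}/\gamma}\}$ in (2) gives
$$\mathcal C\le1+j\ln\kappa+\sqrt{\lambda_{j+1}/\gamma}\qquad(0\le j\le d).$$
Up to logarithms, $j=0$ recovers the accelerated rates of [5], [7], and $j=d$ recovers the cutting-plane rate. Intermediate values can be far better than both. For example, if $\Sigma$ is at most $\gamma I$ plus a matrix of rank $j$, then $\widetilde O(1+j)$ rounds suffice.

**2) Linear predictors need only about $\kappa^{1/3}$ aggregations.** Consider the model class of [1], in which each sample $u$ has a loss that is a function of $u^{\mathsf T}w$. Suppose that $\|u\|\le1$, that the scalar losses have second derivative in $[0,1]$, and that their value and slope at zero are at most one in magnitude. Logistic regression is an example.

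Take $f_0=0$ and $\Sigma=\frac1n\sum uu^{\mathsf T}$, which has trace at most one. Since $\ln^+x\le x$, the choice $t=\kappa^{1/3}$ gives
$$\mathcal C\le2\kappa^{1/3}$$
for every data set and every split among the devices.

Faster spectral decay helps further. If $\lambda_j\le j^{-b}$ with $b>0$, take $t=\kappa^{1/(2+b)}$. The inequality $\sum_{j\le t}\ln(t/j)\le t$ then gives $\mathcal C\le(1+b)\kappa^{1/(2+b)}$.

**3) There is no error floor.** At any fixed SNR, the accuracy enters only through logarithms. Devices in a deep fade stay silent without biasing the solution.

## IV. Optimality

Define
$$K=\max\{j:\lambda_j\ge\gamma j^2\},$$
with $K=0$ if no such index exists. Taking $t=K+1$ in (2) gives $\mathcal C\le(K+1)(1+\ln\kappa)$. The next theorem shows that order $K$ aggregations are necessary.

**Theorem 3.** *Fix any $0\preceq\Sigma\preceq I$ and $\gamma$ with $K\ge6000$, and let $f_0=0$. Consider a randomized algorithm that knows $\Sigma$ and makes at most $K/1000$ adaptive queries. Each query returns an exact value and gradient of $f$, or an exact Hessian-vector product. Then there is a quadratic instance satisfying Assumptions 1 and 2, with $F(0)-F^*\le1$, on which the output $\hat w$ has $F(\hat w)-F^*>10^{-8}$ with probability at least $2/3$.*

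The proof, in Appendix E, adapts the Wishart argument of Braverman et al. [21].

For some spectra the bounds agree up to a constant at this fixed accuracy. If $\Sigma$ has $\lfloor\kappa^{1/3}\rfloor$ nonzero eigenvalues, all equal to $\kappa^{-1/3}$, then its trace is at most one and $K=\lfloor\kappa^{1/3}\rfloor$. So the exponent $1/3$ is optimal. The exponent $1/(2+b)$ is likewise optimal when $\lambda_j=j^{-b}$ and $d\ge\kappa^{1/(2+b)}$.

Theorem 3 concerns derivative queries. It does not cover protocols in which devices transmit arbitrary encodings of their data.

## V. Conclusion

Second-order federated optimization does not need an accurate Hessian model in every direction. Each direction in which the model fails costs polylogarithmically many over-the-air rounds, even when these directions are unknown and the loss is not quadratic. The number of derivative aggregations required is determined, up to logarithmic factors, by the index at which $\lambda_j/\gamma$ crosses $j^2$.

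The result is theoretical. We have not optimized the constants or run experiments, and a practical version would need a cheaper substitute for Step 1.

## Appendix A: Proof of Lemma 3

We have $\|\nabla^2\phi\|\le1$, and rounding moves a point by at most $\xi/2$. Also $-\Sigma\preceq\bar H\preceq\Sigma$ and $\nabla\phi([w])-\nabla\phi([x])=\bar H([w]-[x])$. Hence
$$\|\widetilde\nabla\phi(x)-\nabla\phi(x)\|\le\xi,\qquad\|y-\bar Hs\|\le2\xi .$$
The optimality condition of (1) gives $g=\nabla f_0(w)+\gamma w+\widetilde\nabla\phi(w)$, so
$$\|g-\nabla F(w)\|\le\xi .\tag{3}$$

*The level.* Suppose that $N\le3\sqrt\kappa$, as holds initially. Since $\Delta>\epsilon$ during the run, $\tau\ge\epsilon/(48\sqrt\kappa)$. Therefore
$$\xi\le\tau/2,\qquad\xi^2\le\gamma\tau/64 .\tag{4}$$
At a curvature update, the condition in Step 3 and $B\succeq\gamma I$ imply
$$\|y-\bar Hs\|_{B^{-1}}\le\tfrac14\sqrt\tau\le\tfrac14\|y\|_{B^{-1}},\qquad\|s\|_B\le\|y\|_{B^{-1}},\qquad y\neq0 .\tag{5}$$
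Put $\hat H=B^{-1/2}\bar HB^{-1/2}$ and $\mu=\|\hat H\|$. By (5),
$$\tfrac34\|y\|_{B^{-1}}\le\|\bar Hs\|_{B^{-1}}\le\mu\|y\|_{B^{-1}},\qquad\text{so}\qquad\mu\ge\tfrac34 .\tag{6}$$
On the other hand, $B\succeq\gamma N^2I$ gives $\mu\le\kappa/N^2$. Curvature updates thus occur only when $N\le\sqrt{4\kappa/3}$, and doubling preserves $N\le3\sqrt\kappa$. Summing over levels, there are at most $2\sqrt{4\kappa/3}\le3\sqrt\kappa$ curvature updates.

*The iterates.* Assume inductively that all models so far satisfy $F(\bar w)\le F(0)$. Since $F(u)\ge F(0)-\|u\|+\frac\gamma2\|u\|^2$, they have norm at most $2\kappa$.

Let $\bar w_0$ be the mean of $\pi$. Each cut retains at least a quarter of the mass, and fewer than $37N$ cuts precede any iteration of a phase. So every closed half-space containing $z$ has $\pi$-mass at least $4^{-37N}$. The Gaussian tail bound gives
$$\|z-\bar w_0\|^2\le74N\nu^2\ln4\le13\kappa^2,$$
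and hence $\|x\|\le6\kappa$.

The objective in (1) is $\gamma$-strongly convex. Its gradient at $x$ has norm at most $\|\nabla F(x)\|+\xi\le14\kappa$. Thus $\|s\|\le14\kappa^2$ and $\|w\|\le20\kappa^2$.

At points of this size, rounding changes $f$ by at most $22\kappa^2\cdot\xi/(50\kappa^2)\le\xi/2$. So $\widetilde F$ has error at most $\xi\le\tau/2$, and Step 4 lowers $F$ by at least $\tau$. This completes the induction. ∎

## Appendix B: Proof of Lemma 4

By Lemma 3, the phase has at most $\Delta/\tau=16N$ model updates. Suppose that it is completed and ends with $F(\bar w)-F^*>\Delta/2$. Since $F(\bar w)$ never increases, this inequality holds throughout the phase. We derive a contradiction.

*Every cut keeps $w^*$ with a margin.* At a cut, the condition in Step 3 fails. Expanding $y=g+Bs$ gives
$$\langle g,x-w\rangle=\tfrac12\big(\|g\|_{B^{-1}}^2+\|s\|_B^2-\|y\|_{B^{-1}}^2\big)\ge\tfrac12\|g\|_{B^{-1}}^2-\tfrac\tau2 .$$
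Strong convexity and (3) give $F(u)\ge F(w)+\langle g,u-w\rangle-\xi^2/(2\gamma)$ for every $u$. Using (4), we obtain
$$F(w)\le F(u)+\langle g,x-u\rangle-\tfrac12\|g\|_{B^{-1}}^2+\tau .\tag{7}$$

Take $u=(1-1/N)\bar w+w^*/N$. Then $x-u=(z-w^*)/N$, and convexity gives
$$F(u)\le F(\bar w)-\frac{\Delta}{2N}=F(\bar w)-8\tau .$$
The condition in Step 4 also fails, so $F(w)\ge F(\bar w)-3\tau$. Substituting both bounds into (7) yields
$$\frac1N\langle g,z-w^*\rangle\ge4\tau+\tfrac12\|g\|_{B^{-1}}^2\ge\sqrt{8\tau}\,\|g\|_{B^{-1}} .$$
In particular $g\ne0$.

Let $(g_t,z_t)$, $1\le t\le M=37N$, be the cuts of the phase, and let $B$ now denote the matrix at its end. The matrix only grows during a phase, so
$$\langle g_t,z_t-w^*\rangle\ge\rho\|g_t\|_{B^{-1}}\quad\text{for all }t,\qquad\rho=\sqrt{N\Delta/2}.$$
The final set $\mathcal P$ therefore contains $w^*+\mathcal Z$, where
$$\mathcal Z=\{v:|\langle g_t,v\rangle|\le\rho\|g_t\|_{B^{-1}}\text{ for all }t\}.$$

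*This set has large Gaussian mass.* Put $B_0=B/(\gamma N^2)\succeq I$. Let $\pi_0=\mathcal N(0,\nu^2I)$ and $\pi_1=\mathcal N(0,\nu^2B_0^{-1})$.

First, strong convexity gives $\|w^*-\bar w_0\|^2\le2\Delta/\gamma$. Since $\mathcal Z$ is symmetric, averaging the density of $\pi$ at $w^*\pm v$ shows that
$$\pi(w^*+\mathcal Z)\ge e^{-\|w^*-\bar w_0\|^2/(2\nu^2)}\pi_0(\mathcal Z)\ge e^{-8N}\pi_0(\mathcal Z).$$

Second, either rule multiplies $\det B$ by at most $4$, and there have been fewer than $N$ enlargements at this level. Comparing densities gives
$$\pi_0(\mathcal Z)\ge(\det B_0)^{-1/2}\pi_1(\mathcal Z)\ge2^{-N}\pi_1(\mathcal Z).$$

Third, under $\pi_1$ the variable $\langle g_t,v\rangle$ has standard deviation $\frac\rho2\|g_t\|_{B^{-1}}$. Lemma 2 gives $\pi_1(\mathcal Z)\ge0.95^M$.

Each cut removes at least a quarter of the remaining mass. Combining these bounds,
$$0.75^M\ge\pi(\mathcal P)\ge e^{-8N}\,2^{-N}\,0.95^M .$$
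Thus $M\le(8+\ln2)N/\ln(0.95/0.75)<36.8N$, a contradiction. ∎

## Appendix C: Proof of Lemma 5

Fix a level $N$ and put $\Gamma=(16\Sigma-\gamma N^2I)_+$. The matrix $A=B+\Gamma$ satisfies $A\succeq B$ and $A\succeq16\Sigma$. Define
$$\Psi(B)=\ln\frac{\det(B+\Gamma)}{\det B}=\ln\det\big(I+\Gamma^{1/2}B^{-1}\Gamma^{1/2}\big).$$
This potential is nonnegative and does not increase when $B$ grows. At the start of the level it equals $\sum_j\ln^+\big(16\lambda_j/(\gamma N^2)\big)$.

We show that each enlargement includes a term $aa^{\mathsf T}$ with
$$\|a\|_{B^{-1}}=1,\qquad\|a\|_{A^{-1}}^2\le1-\tfrac1{72}.\tag{8}$$
Adding this term changes $\Psi$ by $\ln(1+\|a\|_{A^{-1}}^2)-\ln2\le-1/144$. A second term cannot increase $\Psi$.

This suffices for the lemma. Let $t$ attain the minimum in (2). If $N>144\,\mathcal C$, then $N\ge4t$, so the initial potential is at most $\mathcal C$. There are then fewer than $N$ enlargements at this level, and $N$ is never doubled. Hence $N\le288\,\mathcal C$ throughout.

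*Secant rule.* Here $0\preceq\bar H\preceq A/16$, so $\bar HA^{-1}\bar H\preceq\bar H/16$. By (5),
$$\|\bar Hs\|_{A^{-1}}^2\le\tfrac1{16}\|s\|_B\|\bar Hs\|_{B^{-1}}\le\tfrac5{64}\|y\|_{B^{-1}}^2 .$$
Using (5) again, $\|y\|_{A^{-1}}\le(\sqrt5/8+1/4)\|y\|_{B^{-1}}$. So $a=y/\|y\|_{B^{-1}}$ satisfies (8).

*Power rule.* Let $e$ be a unit eigenvector of $\hat H$ whose eigenvalue has modulus $\mu$, and put $c_l=|\langle e,q_l\rangle|$. Since $\hat H$ is fixed before $q_0$ is drawn, $\mathbb P(c_0<\beta)\le\beta\sqrt d$. By Lemma 3 and a union bound, with probability at least $1-\delta$ we have $c_0\ge\beta$ at every curvature update. Assume this event.

By (6) and the choice of $\xi$,
$$\|\theta_lq_l-\hat Hq_{l-1}\|\le\xi\sqrt\kappa\le\mu\beta/16 .$$
Thus $\theta_lc_l\ge\mu(c_{l-1}-\beta/16)$. If every $\theta_l$ were below $5\mu/8$, induction would give $c_l\ge\frac32c_{l-1}$, and then $c_J>1$. So the selected index has $\theta_l\ge5\mu/8$, and
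$$q_l^{\mathsf T}\hat Hq_{l-1}\ge\mu/2 .$$

Let $\hat A=B^{-1/2}AB^{-1/2}\succeq I$. Let $P$ project onto its eigenspaces with eigenvalue at least $2$, and put $P^\perp=I-P$. From $-\hat A/16\preceq\hat H\preceq\hat A/16$ we get $\|P^\perp\hat HP^\perp\|\le1/8\le\mu/6$. Writing $\hat H=P\hat H+P^\perp\hat HP+P^\perp\hat HP^\perp$ gives
$$\frac\mu2\le\mu\big(\|Pq_l\|+\|Pq_{l-1}\|\big)+\frac\mu6 .$$
One of the two vectors, say $q$, therefore has $\|Pq\|\ge1/6$. Then $q^{\mathsf T}\hat A^{-1}q\le1-\|Pq\|^2/2\le1-1/72$, so $a=B^{1/2}q$ satisfies (8). ∎

## Appendix D: Proofs of Theorems 1 and 2

*Theorem 1.* By Lemmas 3 and 4, every phase begins with $F(\bar w)-F^*\le\Delta$, and every phase is finite. The run stops after $R=\lceil\log_2(\Delta_0/\epsilon)\rceil$ complete phases, with the required accuracy.

A phase at level $N$ has at most $53N$ model updates and cuts. Each level has at most one incomplete phase and at most $N$ curvature updates. If $N_{\max}$ is the last level, there are at most $53N_{\max}R+108N_{\max}$ iterations, of which at most $2N_{\max}$ are curvature updates.

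Each iteration makes two gradient aggregations, and one more supplies $\widetilde F(0)$. Each use of the power rule makes $J$ Hessian aggregations. Lemma 5 gives both claims. ∎

*Theorem 2.* A query consists of at most three vectors, each of norm at most $20\kappa^2$. Rounding $v$ within $\xi/2$ changes a Hessian answer by at most $\xi/2$. A query can therefore be broadcast in $O(\Lambda)$ rounds.

Every entry of a weighted local answer has magnitude $O(\kappa^4)$. Devices round the entries to multiples of $\xi/(m\sqrt d)$, which causes a total error of at most $\xi/2$. After a fixed shift, these are nonnegative integers of $O(\Lambda)$ bits. An aggregation thus reduces to $O(\Lambda)$ sums of binary vectors of length $d$.

Consider one such sum. A device has $|h|^2\ge\ln2$ with probability $1/2$ in each round. By Hoeffding's inequality, it has fewer than $\ell$ such rounds with probability at most $e^{-\ell/2}$. If every device has enough, the server rounds $\sum_ib_i$ plus Gaussian noise of variance $2/(\ell\,\mathrm{SNR}\ln2)$ per entry. For any inputs, the failure probability is at most
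$$me^{-\ell/2}+2d\,e^{-\ell\,\mathrm{SNR}\ln2/16}.$$

By Lemma 3 and the count above, a run without decoding errors uses $O(\sqrt\kappa\Lambda^2)$ binary sums. Taking $\ell=O((1+1/\mathrm{SNR})\Lambda)$ makes the probability of any decoding error at most $\delta$. Each aggregation then costs $O((1+1/\mathrm{SNR})\Lambda^2)$ rounds. Theorem 1 bounds their number by $O(\mathcal C\Lambda)$ with probability at least $1-\delta$. ∎

## Appendix E: Proof of Theorem 3

*The instance.* Let $p=\lfloor K/300\rfloor\ge20$, and identify the span $E$ of the top $p$ eigenvectors of $\Sigma$ with $\mathbb R^p$. Let $W=GG^{\mathsf T}$, where $G$ is a $p\times p$ standard Gaussian matrix. Fix a unit vector $b\in E$. Writing $w_E$ for the projection of $w$ onto $E$, give every device the loss
$$f(w)=\tfrac12w_E^{\mathsf T}\big(10^4\gamma pW-\gamma I\big)w_E-\sqrt{200\gamma p}\;b^{\mathsf T}w_E .$$
Since $K\le\sqrt\kappa$, we have $\|\nabla f(0)\|\le1$.

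We use the bounds $\mathbb P(\|G\|>3\sqrt p)\le e^{-p/2}$ [22] and $\mathbb P(\|G^{-1}\|\ge100\sqrt p)\le0.0235$ [23]. Outside these events, $\nabla^2f\succeq0$ and
$$\|\nabla^2f\|\le9\cdot10^4\gamma p^2\le\gamma K^2\le\lambda_p .$$
So Assumptions 1 and 2 hold with probability at least $0.97$.

We also use two facts about a Wishart matrix $W'$ of dimension $r$ with $r$ degrees of freedom [24]. For fixed $v\ne0$, the ratio $\|v\|^2/(v^{\mathsf T}W'^{-1}v)$ has law $\chi_1^2$. In any fixed orthonormal basis,
$$W'=\begin{pmatrix}\chi^2&\chi\zeta^{\mathsf T}\\ \chi\zeta&\zeta\zeta^{\mathsf T}+W''\end{pmatrix},\tag{9}$$
where $\chi^2\sim\chi_r^2$, $\zeta\sim\mathcal N(0,I_{r-1})$ and $W''$ are independent, and $W''$ is Wishart of dimension $r-1$ with $r-1$ degrees of freedom.

Since $F(0)-F^*=b^{\mathsf T}W^{-1}b/100$, the first fact shows that the initial gap is at most $1$ with probability at least $0.92$.

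*Elimination.* Condition on the algorithm's randomness. Each query can be answered from one product with $W$. We may take the query vectors to be orthonormal and add one so that their span contains $\hat w_E$. After padding, their number is a fixed $T\le p/2$.

Eliminate the query directions in order from the system $Wu=b$. Let $W_t$ and $b_t$ be the Schur complement and right-hand side after $t$ steps, with $W_0=W$ and $b_0=b$. The matrix $W$ equals $0\oplus W_t$ plus a matrix determined by the first $t$ answers. So the next answer reveals only $(\chi,\zeta)$ in (9), applied to $W_t$ with the next query as the first basis vector.

By induction, given the first $t$ answers, $b_t$ is known and $W_t$ is Wishart with dimension and degrees of freedom $r=p-t$. If $b_t=(\eta,b')$ in the basis just described, then
$$b_{t+1}=b'-\eta\zeta/\chi .$$
Minimizing $F$ over the span of the queries gives
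$$F(\hat w)-F^*\ge\tfrac1{100}\,b_T^{\mathsf T}W_T^{-1}b_T .\tag{10}$$

*The residual stays large.* Let $X$ be noncentral chi-squared with $q\ge5$ degrees of freedom and noncentrality $\omega$. Then $\mathbb E[1/X]=\mathbb E[1/(q-2+2L)]$, where $L$ is Poisson with mean $\omega/2$. Moreover,
$$1=\mathbb E\frac{q-4}{q-4+2L}+\mathbb E\frac{\omega}{q-2+2L}\ge(q-4+\omega)\,\mathbb E\frac1X .$$
Apply this with $q=r-1$, conditionally on $\chi$, and then use Jensen's inequality in $\chi^2$:
$$\mathbb E\big[\|b_{t+1}\|^{-2}\mid\text{first }t\text{ answers}\big]\le\mathbb E\frac{\chi^2}{\eta^2(r-5)+\|b'\|^2\chi^2}\le\frac r{r-5}\|b_t\|^{-2}.$$
The case $\eta=0$ is immediate. Since $r\ge p/2\ge10$,
$$\mathbb E\|b_T\|^{-2}\le(1+20/p)^{p/2}\le e^{10}.$$

By Markov's inequality, $\|b_T\|^2\ge e^{-10}/10$ with probability at least $0.9$. By the first Wishart fact, $b_T^{\mathsf T}W_T^{-1}b_T\ge\|b_T\|^2/4$ with probability at least $0.95$. On these two events, (10) is at least $e^{-10}/4000>10^{-8}$.

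Altogether, with probability at least $0.74$ the instance satisfies the assumptions, has initial gap at most $1$, and has final gap above $10^{-8}$. Averaging over $W$ yields a fixed instance with the stated properties. ∎
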